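\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\first}{first}

\title{\Large\bf The Price of Resilient Feature Engineering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what it costs to harden feature extractors one at a time. If every
binary extractor has the least possible adversarial risk, by what factor can
the combined classifier be worse than the best classifier? The standard
analysis of error-correcting output codes gives a factor of 4. We provide two
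composition theorems that improve on it. The Width Composition theorem bounds
the factor by how far the features are from being nested. It is exact when all
constraints among the features are pairwise, and it gives 3 for threshold
features on any number $K$ of labels. The Shapley Composition theorem comes
arbitrarily close to 3 with $O(\log K)$ features and tolerates suboptimal
extractors. We prove that 3 is optimal as $K\to\infty$ among all codes with
weighted nearest-codeword decoding, and exactly optimal for $K\ge33$ among all
designs without redundant features. Hadamard codes do not attain it.
\end{abstract}

\section{Introduction}

Eykholt and Prakash \cite{EP} proposed \textit{resilient feature engineering}
as a defense against adversarial inputs. The designer chooses attributes of the
labels, such as whether a road sign is red, and builds a resilient extractor
for each. A final function, which we call the \textit{head}, turns the
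extracted attributes into a label. Their composition theorems concern
extractors that have no adversarial inputs within the attacker's budget.

When examples from different classes lie close together, some errors under
attack are unavoidable, and each extractor must choose which examples to give
up. The best color extractor may give up one set and the best shape extractor
another. A classifier designed as a whole could have coordinated these choices.
This raises a question about the method itself: \textit{if every extractor is
as good as possible, how much is lost by having built them separately, and
which features lose the least?}

We call the worst-case ratio to the optimal adversarial risk the \textbf{price}
of a design. Without an attacker, any binary features that distinguish the
labels achieve a ratio of at most 2. Indeed, where one label has conditional
probability above $1/2$, all optimal extractors agree with it, and elsewhere
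even the best classifier errs at least half the time. With an attacker, the
choice of features matters greatly. For labels $1,\dots,K$, the $K-1$ questions
``is the label equal to $i$?'' have price $K-1$. We show that the $K-1$
questions ``is the label at most $i$?'' have price 3, however the labels are
numbered. The second design cannot correct a single error, yet its price is
lower than that of a large Hadamard code.

In this paper, we identify the parameter behind this difference. We then
construct a code of logarithmic length whose price approaches 3, with weights
that come from the Shapley value. Finally, we prove matching lower bounds for
designs without redundant features and for output codes with nearest-codeword
decoding.

\section{Related Works}

Several defenses combine simple robust classifiers. Eykholt \emph{et al.}
\cite{Aug} implemented robust feature extraction for digits and road signs, and
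Qian \emph{et al.} \cite{Qian} combined adversarially trained one-versus-rest
models. Verma and Swami \cite{VS} used the error-correcting output codes of
Dietterich and Bakiri \cite{DB}, although their defense fell to an adaptive
attack \cite{Tramer}. Recently, Liu \emph{et al.} \cite{Liu} converted
certificates for the individual bits into a certificate for the decoded label,
using Hadamard codes in their experiments. These works do not bound the ratio
to the best achievable adversarial risk.

That optimum has been studied separately. Garc\'ia Trillos \emph{et al.}
\cite{GJK} describe a version of it by multimarginal transport. Dai
\emph{et al.} \cite{Dai} describe it by a conflict graph and bound it from
below using binary problems. For deterministic classifiers on finite data, it
is a minimum vertex cover, so an algorithm with access to the whole graph can
approximate it within a factor of 2. A head has no such access: it sees only
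the extracted features of one perturbed input.

The best earlier guarantee we know for our question follows from the error
bounds of Guruswami and Sahai \cite{GS} and Allwein \emph{et al.} \cite{ASS},
whose argument also applies under attack. Misleading a Hadamard decoder
requires breaking a quarter of the extractors. An optimal extractor is broken
no more often than an optimal classifier, so the price is at most 4. Without an
attacker, reductions that reweight or adapt their binary problems can remove
the loss altogether \cite{ECT}. Here, as in \cite{EP}, each extractor predicts
a fixed attribute of the label.

We borrow several ingredients. Threshold features come from ordinal
classification \cite{FH}. Moving a solution toward a reference labeling is a
familiar way to analyze graph-cut algorithms \cite{BVZ}. Our sorting step rests
on the submodularity of binary adversarial risk \cite{BGM}. Our code uses the
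potential of Hart and Mas-Colell \cite{HM} and concatenation \cite{Forney}, and
its analysis uses a shared random order, as in min-wise hashing \cite{Broder}.

\section{Formal Background Definitions}

This section defines the risk of a classifier, the parts of a design, and the
quantities by which we compare designs.

\subsection{Classifiers and Adversarial Risk}

Fix a set $Y$ of $K\ge2$ labels, an $\ell_p$ norm with $1\le p\le\infty$, and a
budget $\lambda>0$. A \textbf{task} is a Borel probability distribution on
$\mathbb{R}^d\times Y$, for some $d$. Let $B(x)$ be the closed ball of radius
$\lambda$ around $x$. A \textbf{classifier} is a Borel map
$h:\mathbb{R}^d\to Y$. It is \textbf{broken} at an example $(x,y)$ if
$h(x')\ne y$ for some $x'\in B(x)$. Its \textbf{risk} $R(h)$ is the probability
of this event, which is analytic and hence universally measurable. We write
\[
\OPT=\inf_h R(h).
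\]
This is the usual adversarial risk. Unlike the resilience condition of
\cite{EP}, it also counts errors that have no correctly labeled input nearby.

\subsection{Features and Heads}

A \textbf{feature} is a partition of $Y$ into two nonempty \textbf{sides}. An
\textbf{extractor} for it is a Borel map that reports one of the two sides at
each input. It is broken at $(x,y)$ if it reports the side omitting $y$
somewhere on $B(x)$, and its risk is the probability of this event. Its
\textbf{excess} is its risk minus the infimum of the risks of all extractors
for that feature. An extractor with zero excess is \textbf{optimal}.

A \textbf{table} is a set of $n$ features such that any two labels are
separated by at least one of them. It is \textbf{irredundant} if deleting any
feature destroys this property. A \textbf{report} $z=(z_1,\dots,z_n)$ is a
choice of one side of each feature. The \textbf{codeword} of a label is the
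report whose sides all contain that label. A table is \textbf{closed} if every
report whose sides intersect pairwise is a codeword. In other words, its
codewords are determined by pairwise rules such as ``an octagon is red.'' Such
tables correspond to median graphs \cite{BC}.

A \textbf{head} $G$ is a deterministic map from reports to $Y\cup\{\bot\}$,
where the output $\bot$ counts as an error. The \textbf{lookup head}, which is
the one in the example of \cite{EP}, sends each codeword to its label and all
other reports to $\bot$. A \textbf{nearest-codeword head} has weights
$\mu_i\ge0$ and real offsets $\beta_b$. It returns the label $b$ minimizing
\[
D(z,b)=\beta_b+\sum_{i:\,b\notin z_i}\mu_i,
\]
with ties settled by a fixed order on $Y$.

Given extractors $F=(F_1,\dots,F_n)$, we denote their excesses by
$\varepsilon_1,\dots,\varepsilon_n$. The \textbf{price} of a table with a head
$G$ is the least $c$ such that $R(G\circ F)\le c\cdot\OPT$ for every task and
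every choice of optimal extractors. It is infinite if there is no such $c$.

\subsection{Width}

For a label $a$, let $\cP_a$ be the family of sides in the table that contain
$a$. An \textbf{antichain} is a family in which no member contains another.
Write $\Min\cA$ for the inclusion-minimal members of a family $\cA$. With $a$
ranging over labels and $\cA$ over antichains in $\cP_a$, define
\[
w=\max_{a,\cA}|\cA|,\qquad
\kappa=\max_{a,\cA}\bigl(|\cA|+\one\{\cA\ne\Min\cP_a\}\bigr).
\]
We call $w$ the \textbf{width} of the table. Note that $\kappa$ is either $w$
or $w+1$, and that $\kappa\le n$.

\section{The Price of Composition}

We first state the upper and lower bounds, and then apply them to concrete
designs. All proofs are in the appendix.

\subsection{Composition Theorems}

Our first result is the Width Composition theorem.

\begin{theorem}\label{thm:width}
For every table, the following statements hold.
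\begin{enumerate}
\item[(a)] If $G$ sends each codeword to its label, then for all tasks and
extractors, $R(G\circ F)\le(w+1)\OPT+\sum_i\varepsilon_i$.
\item[(b)] There is a head $G$ such that for all tasks and extractors,
$R(G\circ F)\le\kappa\,\OPT+\sum_i\varepsilon_i$.
\item[(c)] If the table is closed, then every head has price at least $\kappa$.
\end{enumerate}
\end{theorem}

A union bound would give $n$ in place of $\kappa$, and the difference can be
large. The \textbf{ladder} is the table that splits $\{1,\dots,i\}$ from
$\{i+1,\dots,K\}$ for each $i<K$. Each of its families $\cP_a$ is a union of at
most two chains. Its price is therefore at most 3, even with the lookup head.

The ladder has two drawbacks. It needs $K-1$ extractors, and their excesses add
up. The Shapley Composition theorem removes both.

\begin{theorem}\label{thm:shapley}
Let $0<\delta\le1/2$. There is a table of at most
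$2^{\lceil2/\delta\rceil}\lceil12\delta^{-1}\ln K\rceil$ features, and a
nearest-codeword head with zero offsets and $\sum_i\mu_i\le1+\ln(2/\delta)$,
such that for all tasks and extractors,
\[
R(G\circ F)\le\OPT+\frac{2}{1-\delta}\Bigl(\sqrt{\OPT}+\sqrt{\xi}\Bigr)^2,
\qquad\text{where }\xi=\sum_i\mu_i\varepsilon_i .
\]
In particular, the price is at most $3+4\delta$.
\end{theorem}

One fixed code works for every task. Since
$\xi\le(1+\ln(2/\delta))\max_i\varepsilon_i$, the accuracy demanded of each
extractor does not depend on $K$.

\subsection{Limits of Composition}

The next theorem shows that the constant 3 is optimal for both kinds of design.

\begin{theorem}\label{thm:lower}
Let $K\ge3$, and let $r$ be the largest even integer less than $K$.
\begin{enumerate}
\item[(a)] Every nearest-codeword head on every table has price at least
$3-2/r$.
\item[(b)] If $K\ge33$, every head on an irredundant table has price at least
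$3$. So does the lookup head on any table.
\item[(c)] Every head on every table has price at least $2$.
\end{enumerate}
\end{theorem}

Part (a) allows exponentially many features. Part (b) allows arbitrary heads,
and shows that the ladder is a best possible irredundant design.

One might suspect that the usual codes already have price 3 and that only their
analysis was loose. This is not so. For $Y=\mathbb{F}_2^k$, the
\textbf{Hadamard table} has one feature for each nonzero linear functional.

\begin{theorem}\label{thm:hadamard}
For $k\ge6$, the Hadamard table with unweighted Hamming decoding has price at
least $25/8$, however decoding ties are settled.
\end{theorem}

\subsection{Basic Design}

Theorem~\ref{thm:width} gives the exact price of several natural tables, listed
in Table~\ref{tab}. The first three are closed because pairwise intersecting
intervals share a point, and this applies to each attribute separately. The
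last is closed because a pairwise intersecting report contains at most one
positive answer. In the second table, $\cP_a$ is a union of at most $2q$
chains, and $a=(2,\dots,2)$ has an antichain of size $2q$ other than
$\Min\cP_a$. The first table is the case $q=1$. In the last two, some $\cP_a$
is itself an antichain, so $\kappa=n$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Labels & Features & Price with the best head\\
\midrule
$\{1,\dots,K\}$, $K\ge4$ & one ladder & $3$\\
$\{1,\dots,L\}^q$, $L\ge4$ & one ladder per attribute & $2q+1$\\
$\{0,1\}^n$ & the $n$ digits & $\log_2K$\\
$\{1,\dots,K\}$ & ``is the label $i$?'' for $i<K$ & $K-1$\\
\bottomrule
\end{tabular}
\caption{Exact prices of four closed tables.}\label{tab}
\end{table}

Consider the nine road signs used as an example in \cite{EP}. Eight detectors,
each for a single sign, identify all nine signs and have price 8. Listing the
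signs in any order and asking ``is it among the first $i$?'' also takes eight
extractors, and has price 3. A designer who looks only at selectivity cannot
tell these tables apart.

When there are many labels, the design of Theorem~\ref{thm:shapley} is as
follows.
\begin{enumerate}
\item Choose $N=\lceil12\delta^{-1}\ln K\rceil$ partitions of $Y$, each into at
most $\lceil2/\delta\rceil$ nonempty groups, so that any two labels share a
group in at most $\delta N$ of them.
\item For each partition, create a feature for every split of its groups into
two nonempty sets.
\item If a partition has $m$ groups and one side of a split consists of the set
$V$ of groups, give that feature the weight $\omega(V)/N$, where
\begin{equation}\label{eq:omega}
\omega(V)=\int_0^1s^{|V|-1}(1-s)^{m-|V|-1}\,ds
=\frac{(|V|-1)!\,(m-|V|-1)!}{(m-1)!}.
\end{equation}
Both sides give the same value. If a feature arises more than once, add its
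weights.
\item Build each extractor separately, and output the label with the nearest
codeword.
\end{enumerate}

To explain the name, fix one partition and view its reported sides as the
winning coalitions of a game among the groups. The sum of $\omega(V)$ over
reported sides $V$ omitting a group $b$ is the potential of the game with $b$
removed. The Shapley value of $b$ is the potential of the whole game minus this
sum \cite{HM}. Thus the nearest group is the one with the largest Shapley value.

\section{Conclusion and Future Work}

We have shown that a factor of 3 suffices to pay for hardening binary features
separately. The factor is independent of the number of labels, the dimension,
and the attack budget. For many labels, it cannot be improved by any
irredundant design or any nearest-codeword head.

Two problems remain. The first concerns arbitrary heads on redundant tables.
For these, we only know that the best price lies between 2 and 3. Our lower
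bounds also do not cover heads fitted to the task or features with more than
two values.

The second is practical. We measure the excess of an extractor against all
Borel extractors, and we do not show how to train one with small excess. The
length of our code is also exponential in $1/\delta$, and we do not know
whether this is necessary.

\appendix
\section{Formal Proofs}

In the upper bounds, $h$ is an arbitrary reference classifier and $J$ is the
set of examples at which $h$ is not broken. Thus $\Pr[J^c]=R(h)$. To
\textbf{flip} a reported side is to replace it by its complement. Each
modification of the extractors below depends on the input $x'$ only through
$F(x')$ and $h(x')$, so the modified extractors are Borel.

\subsection{Proof of Theorem \ref{thm:width}(a) and (b)}

Let $M(x,y)$ be the number of extractors broken at $(x,y)$. At an input $x'$,
call a reported side \textbf{disputed} if it omits $h(x')$. Define new
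extractors by flipping, at every input, all inclusion-minimal disputed sides.
Let $M'$ count the broken new extractors. By the definition of excess,
\begin{equation}\label{eq:opt}
\E M'\ge\E M-\sum_i\varepsilon_i .
\end{equation}

First, let $(x,y)\in J$. On $B(x)$, the disputed sides are exactly the reported
sides omitting $y$, so every flip corrects an error. If $M\ge1$, choose a
minimal side among those that omit $y$ and are reported somewhere on $B(x)$.
This side is flipped wherever it is reported on $B(x)$, so its extractor is no
longer broken. Hence
\[
M'\le M-\one\{M\ge1\}\qquad\text{on }J.
\]

Next, let $(x,y)$ be any example, and let $\cW\subseteq\cP_y$ consist of the
sides containing $y$ that are reported throughout $B(x)$. These correspond to
the unbroken extractors. If $W\in\cW$ is flipped at some $x'\in B(x)$, then $W$
is minimal in $\cW$, since a smaller member would be a smaller disputed side at
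$x'$. Hence $M'\le M+|\Min\cW|$.

Substituting the first bound on $J$ and the second on $J^c$ into
\eqref{eq:opt} gives
$\Pr[J\cap\{M\ge1\}]\le\E[|\Min\cW|\one_{J^c}]+\sum_i\varepsilon_i$. Therefore
\begin{equation}\label{eq:width}
\Pr[M\ge1]\le
\E\bigl[(\one\{M\ge1\}+|\Min\cW|)\one_{J^c}\bigr]+\sum_i\varepsilon_i .
\end{equation}
If $M=0$, the report is the codeword of $y$ throughout $B(x)$. Since
$|\Min\cW|\le w$, taking the infimum over $h$ proves (a).

For (b), we sort the report before looking it up. For two sides
$W\subsetneq W'$ of the table, consider this operation: if $W$ is reported and
$W'$ is not, flip both features. If $f$ and $f'$ indicate that $W$ and $W'$ are
reported, the operation replaces them by $\min(f,f')$ and $\max(f,f')$.

Applying this operation at every input does not increase $M(x,y)$. There are
three cases.
\begin{itemize}
\item If $y\in W$, both indicators should equal 1 throughout $B(x)$. If both
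do, nothing changes there. If one does, then so does the maximum.
\item If $y\notin W'$, both should equal 0, and the same argument applies to
the minimum.
\item If $y\in W'\setminus W$, the requirements are $f\equiv0$ and $f'\equiv1$
on $B(x)$. The operation preserves each of them.
\end{itemize}
Consequently, the operation does not increase $\sum_i\varepsilon_i$.

Whenever an operation changes a report, the total size of the reported sides
increases. This total is less than $nK$. So after $nK$ passes through all pairs
$W\subsetneq W'$ in a fixed order, no operation changes any report. Let $G$
perform these passes and then apply the lookup head.

For the sorted extractors, $\cW$ is upward closed in $\cP_y$. If $M\ge1$, then
$\cW\ne\cP_y$, and so $\Min\cW\ne\Min\cP_y$. It follows that
$\one\{M\ge1\}+|\Min\cW|\le\kappa$ at every example. Applying \eqref{eq:width}
to the sorted extractors proves (b).\qed

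\subsection{Proof of Theorem \ref{thm:width}(c)}\label{app:star}

All our lower bounds use a task that we call a \textbf{star}. It has a
\textbf{center} at the origin, with label $a$ and mass 1, and \textbf{leaves}
$x_1,\dots,x_d\in\mathbb{R}^d$, with labels and positive masses that we will
choose. We omit the normalization of the masses, since it cancels in the price.
For $p<\infty$, take $x_j=2\lambda e_j$. For $p=\infty$, let $x_j$ have $j$th
coordinate $2\lambda$ and all other coordinates $-2\lambda$. The balls around
the leaves are pairwise disjoint, and the \textbf{contact point} $x_j/2$ lies
in both $B(0)$ and $B(x_j)$. Giving up the center shows that $\OPT\le1$.

The \textbf{load} of a feature is the mass of the leaves that it separates from
$a$. Any extractor is broken either at the center or at all of these leaves, so
its risk is at least the smaller of 1 and the load. This gives two kinds of
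optimal extractor.
\begin{itemize}
\item If the load is at most 1, the extractor may report the side of $a$
everywhere. We say that \emph{the center wins} the feature.
\item If the load is at least 1, the extractor may report the side of each leaf
throughout that leaf's ball. We say that \emph{the leaves win} the feature.
\end{itemize}
At the contact point of a leaf with label $b$, the report follows $a$ on the
features that the center wins and follows $b$ on the others.

We also note that a head of finite price sends each codeword to its label.
Otherwise, a task with a single example and constant extractors would have
positive risk and $\OPT=0$.

Now suppose that the table is closed and the head has finite price. Choose $a$
and an antichain $\cA\subseteq\cP_a$ attaining $\kappa$. Let
$\cD\subseteq\cP_a$ be downward closed, with all its members contained in a
single $W\in\cP_a$. We claim that flipping the members of $\cD$ in the codeword
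of $a$ gives a codeword. Two unflipped sides share $a$, and two flipped sides
share $W^c$. If $U\in\cD$ and $U'\in\cP_a\setminus\cD$, then
$U'\not\subseteq U$, so $U'$ meets $U^c$. Since the table is closed, the claim
follows. Denote the resulting label by $\ell(\cD)$.

Fix $0<\eta<1/2$. For each $W\in\cA$, add a leaf of mass $1-\eta$ with label
\[
b_W=\ell(\{U\in\cP_a:U\subseteq W\}).
\]
If $\cA\ne\Min\cP_a$, then some $U_0\in\Min\cP_a$ is not in $\cA$, because
$\Min\cP_a$ is a maximal antichain. In that case, also add a leaf of mass 2
with label $\ell(\{U_0\})$. No load equals 1.

Each $W\in\cA$ omits exactly one leaf, the one labeled $b_W$, so the center
wins that feature. At the contact point of this leaf, the report is the
codeword of $a$ with those sides $U\subseteq W$ flipped whose load exceeds 1.
Smaller sides have at least as much load, so these sides form a downward closed
family. The family does not contain $W$. The report is therefore the codeword
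of a label in $W$, and $G\circ F$ is broken at this leaf.

If the leaf of mass 2 is present, the report at its contact point is the
codeword of $\ell(\{U_0\})\ne a$. Then $G\circ F$ is also broken at the center.
The risk is thus at least $(1-\eta)|\cA|+\one\{\cA\ne\Min\cP_a\}$. Letting
$\eta\to0$ proves (c).\qed

\subsection{Proof of Theorem \ref{thm:shapley}}

We first analyze one partition with $m\ge2$ groups, giving its features the
weights $\omega$. We identify sides with nonempty proper sets of groups. For
distinct groups $a$ and $b$, summing \eqref{eq:omega} by the binomial theorem
gives
\begin{equation}\label{eq:sums}
\sum_{V:\,a\in V,\ b\notin V}\omega(V)=1,\qquad
\sum_{V:\,b\notin V}\omega(V)=\int_0^1\frac{1-(1-s)^{m-1}}{s}\,ds
=\sum_{j=1}^{m-1}\frac1j .
\end{equation}
The first sum is the weight of the features separating $a$ from $b$. The second
is the weight of all the features.

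As before, we move the extractors toward $h$. This time, a random order
determines the rate at which each disputed side is flipped. Give each group $c$
an independent uniform value $\tau_c\in(0,1)$. Say that $V$ precedes $V'$ if
the group of largest value in their symmetric difference belongs to $V'$.
Almost surely, this lexicographic rule is a total order on sets of groups.
Write $\first\cA$ for the first member of a nonempty family $\cA$, and put
$L_b=\{c:\tau_c<\tau_b\}$. Every subset of $L_b$ precedes every set that is not
a subset of $L_b$. For a family of sides $\cA$, a member $V\in\cA$, and a group
$b\notin V$, define
\[
\nu(\cA,b,V)=\E_\tau\bigl[\tau_b^{-1}\,
\one\{V=\first\cA\text{ and }V\subseteq L_b\}\bigr].
\]

\begin{lemma}\label{lem:rates}
Let $b$ be a group, and let $\cB$ be a family of sides that omit $b$.
\begin{enumerate}
\item[(i)] $\sum_{V\in\cB}\nu(\cB,b,V)\ge\sum_{V\in\cB}\omega(V)$.
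\item[(ii)] If $\cB$ contains every member of $\cA$ that omits $b$, then
$\nu(\cA,b,V)\ge\nu(\cB,b,V)$ for each such member $V$.
\item[(iii)] Suppose that $V\in\cW\subseteq\cA$, that $b\notin V$, and that all
members of $\cW$ contain a common group $a$. Then
$\nu(\cA,b,V)\le\Pr[V=\first\cW]$. In particular, taking $\cW=\{V\}$ shows that
$\nu\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $L_b\in\cB$, then $\first\cB\subseteq L_b$. So the left side is at least
$\sum_{V\in\cB}\E_\tau[\tau_b^{-1}\one\{L_b=V\}]$. Given $\tau_b=s$, the event
$L_b=V$ has probability $s^{|V|}(1-s)^{m-1-|V|}$. Each term therefore equals
$\omega(V)$.

(ii) If $V=\first\cB$ and $V\subseteq L_b$, then $V$ precedes all other members
of $\cB$ and all sets containing $b$. Hence $V=\first\cA$.

(iii) The event in the definition of $\nu(\cA,b,V)$ implies that $V=\first\cW$
and $\tau_a<\tau_b$. The event $V=\first\cW$ does not depend on $\tau_a$,
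because $a$ is in no symmetric difference of members of $\cW$. Integrating over
$\tau_a$ first produces a factor $\tau_b$, which cancels $\tau_b^{-1}$.
\end{proof}

The bound in (iii) depends on neither $b$ nor $\cA$. It therefore holds at all
points of a ball at once, which is what we need against an attacker.

\begin{lemma}\label{lem:flow}
For the features of one partition, let $\rho(x,y)$ be the total
$\omega$-weight of the extractors broken at $(x,y)$, and let $\zeta$ be the
$\omega$-weighted sum of the excesses. Then, for every $t>0$,
\[
\E[\rho\one_J]\le(1+t)R(h)+(1+1/t)\zeta .
\]
\end{lemma}

\begin{proof}
Choose an integer $T$ so large that $\eta=t/T\le\min_V\omega(V)$. We modify the
extractors in $T$ random steps. In one step, let $\cA(x')$ be the family of
sides currently reported at $x'$, and let $b(x')$ be the group of $h(x')$. Draw
one fresh uniform $\theta\in(0,1)$, shared by all inputs. At each $x'$, flip
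every $V\in\cA(x')$ such that
\[
b(x')\notin V\qquad\text{and}\qquad
\theta<\frac{\eta\,\nu(\cA(x'),b(x'),V)}{\omega(V)} .
\]
These thresholds are at most 1. Let $\rho_k$ be the weight of the broken
extractors after $k$ steps, so that $\rho_0=\rho$. We condition on the first
$k$ steps and examine the next.

First, let $(x,y)\in J$, and let $b$ be the group of $y$. Then $b(x')=b$
throughout $B(x)$, so every flip there corrects an error. Let $\cB$ consist of
the sides omitting $b$ that are reported somewhere on $B(x)$. Thus
$\rho_k=\sum_{V\in\cB}\omega(V)$. By Lemma~\ref{lem:rates}(ii), if
$\theta<\eta\nu(\cB,b,V)/\omega(V)$, then $V\in\cB$ is flipped wherever it is
reported on $B(x)$, and its extractor is no longer broken. By
Lemma~\ref{lem:rates}(i),
\begin{equation}\label{eq:down}
\E_\theta\,\rho_{k+1}\le\rho_k-\eta\sum_{V\in\cB}\nu(\cB,b,V)
\le(1-\eta)\rho_k .
\end{equation}

Next, let $(x,y)$ be any example. Let $\cW$ consist of the sides containing the
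group of $y$ that are reported throughout $B(x)$. Then $\cW\subseteq\cA(x')$
for all $x'\in B(x)$. By Lemma~\ref{lem:rates}(iii), a side $V\in\cW$ can be
flipped somewhere on $B(x)$ only if $\theta<\eta\Pr[V=\first\cW]/\omega(V)$.
Hence
\begin{equation}\label{eq:up}
\E_\theta\,\rho_{k+1}\le\rho_k+\eta\sum_{V\in\cW}\Pr[V=\first\cW]
\le\rho_k+\eta .
\end{equation}

Iterate \eqref{eq:down} on $J$ and \eqref{eq:up} on $J^c$, and average over the
examples. Since $(1-\eta)^T\le e^{-t}\le1/(1+t)$, we obtain
\[
\E\rho_T\le\E\rho-\frac{t}{1+t}\,\E[\rho\one_J]+tR(h).
\]
On the other hand, every outcome of the $T$ steps is a valid family of
extractors, so $\E\rho_T\ge\E\rho-\zeta$ by the definition of excess.
Rearranging proves the lemma.
\end{proof}

We now assemble the code. To see that the $N$ partitions exist, assign each
label independently to one of $\lceil2/\delta\rceil$ groups, discard the empty
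groups, and repeat $N$ times. The number of times that two given labels share a
group is binomial with mean at most $\delta N/2$. By the Chernoff bound, it
exceeds $\delta N$ with probability at most $e^{-\delta N/6}\le K^{-2}$. A
union bound over the pairs of labels shows that a suitable choice exists. A
partition with only one group contributes no features.

The bound on the number of features is immediate. By \eqref{eq:sums}, the total
weight is at most $1+\ln(2/\delta)$, and any two codewords are at weighted
Hamming distance at least $1-\delta$. In particular, the features form a table.

Let $\bar\rho(x,y)$ be the total $\mu$-weight of the extractors broken at
$(x,y)$. Then $\bar\rho$ is the average of $\rho$ over the partitions, and
$\xi$ is the average of $\zeta$. If the head returns a wrong label at some
$x'\in B(x)$, the triangle inequality puts $F(x')$ at distance at least
$(1-\delta)/2$ from the codeword of $y$. In that case
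$\bar\rho(x,y)\ge(1-\delta)/2$. Markov's inequality on $J$ and
Lemma~\ref{lem:flow} give
\[
R(G\circ F)\le R(h)+\frac{2}{1-\delta}\,\E[\bar\rho\one_J]
\le R(h)+\frac{2}{1-\delta}\bigl((1+t)R(h)+(1+1/t)\xi\bigr).
\]
Taking the infimum over $h$ and $t$ gives the stated bound. Finally,
$2/(1-\delta)\le2+4\delta$ for $\delta\le1/2$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the stars of Section~\ref{app:star}.

\medskip\noindent
(a) Choose a set $S$ of $r+1$ labels. Since $|S|$ is odd, each feature has a
side containing a majority of $S$. Let $z^*$ be the report consisting of these
sides. Rank $S$ by increasing $D(z^*,\cdot)$, settling ties as the head does.
Give the center the label $a$ that ranks second, and use the other $r$ labels
for leaves of mass $2/r$.

Let the center win the features of load at most 1. These are the features that
separate it from at most $r/2$ leaves, or equivalently those with $a\in z^*_i$.
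So the report $z$ at the contact point of a leaf with label $b$ agrees with
$z^*$ on every feature separating $a$ from $b$. The other features contribute
equally to both scores, and therefore
\[
D(z,a)-D(z,b)=D(z^*,a)-D(z^*,b).
\]
If $b$ ranks first, the head prefers $b$ to $a$ at this point, so $G\circ F$ is
broken at the center. For each of the other $r-1$ leaves, the head prefers $a$
to $b$, so $G\circ F$ is broken at that leaf. The risk is at least
$1+2(r-1)/r=3-2/r$.

\medskip\noindent
(b) Suppose that the table is irredundant and the head has finite price. For
each feature $i$, fix a pair of labels that only feature $i$ separates. For
$j\ne i$, both labels of pair $i$ lie on the same side of feature $j$. Call
this side $Q_{ij}$.

Since $K>2^5$, there are at least six features, and we consider six of them.
For each $j$, the five entries $Q_{ij}$ take at most two values, so at least
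four unordered pairs $\{i,k\}$ satisfy $Q_{ij}=Q_{kj}$. This gives at least 24
agreements among only 20 triples of features. Some triple has two of them, so
we can name its members so that
\[
Q_{ij}=Q_{kj}\qquad\text{and}\qquad Q_{ik}=Q_{jk}.
\]
Let $\{a,c\}$ be pair $i$. Let $b_j$ be the label of pair $j$ that feature $j$
separates from $a$, and define $b_k$ in the same way. Take a star with center
$a$ and leaves $b_j$, $b_k$, $c$ of masses $1$, $1$, $2$.

By the two agreements, feature $j$ separates only the leaf $b_j$ from $a$, and
feature $k$ separates only the leaf $b_k$. Let the center win these two
features. Every other feature of positive load has load at least 1, and we let
the leaves win it. At the contact point of $b_j$, the report is the codeword of
$b_j$ with feature $j$ flipped. This is the codeword of the other label of pair
$j$, so $G\circ F$ is broken at that leaf. The same holds for $b_k$. At the
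contact point of $c$, the report is the codeword of $c$, so $G\circ F$ is
broken at the center. The risk is at least 3.

For the lookup head on an arbitrary table, apply this construction to an
irredundant subtable, with any optimal extractors for the remaining features.
Some extractor is broken at each of the same three examples, so the lookup
classifier is broken there as well.

\medskip\noindent
(c) Choose three labels, and let $z^*$ be their majority report. Use $G(z^*)$
as the label of the center if it is one of the three, and any of the three
otherwise. Use the other two for leaves of mass 1. Let the center win the
features of load at most 1. The report at both contact points is $z^*$, so
$G\circ F$ is broken at both leaves.\qed

\subsection{Proof of Theorem \ref{thm:hadamard}}

We use the hexacode \cite{CS}, a linear code of length 6 and dimension 3 over
$\mathbb{F}_4$. Its nonzero words are 45 words of weight 4 and 18 words of
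weight 6. Each set of four positions is the support of exactly three words,
which are scalar multiples of one another.

Replace each symbol by the values of the three nonzero $\mathbb{F}_2$-linear
functionals on $\mathbb{F}_4$. The symbol 0 becomes the block $000$, and the
other three symbols become $110$, $101$, and $011$. The result is a binary
linear code of length 18 and dimension 6, with 45 words of weight 8 and 18
words of weight 12. Write its words as $(u\cdot b_1,\dots,u\cdot b_{18})$ for
$u\in\mathbb{F}_2^6$. A given position of the hexacode lies in 10 sets of four
positions. Hence each binary coordinate equals 1 in $10\cdot2=20$ words of
weight 8. It equals 1 in $18\cdot\frac23=12$ words of weight 12.

Arrange positions $2,\dots,6$ of the hexacode in a cycle. For each of the five
consecutive triples, choose a word supported on that triple and position 1.
Scale these words so that the first block is $110$ in three of them and $101$
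in the other two. Let $Z$ be the resulting set of five binary words. Coordinate
1 equals 1 in all five, and every other coordinate equals 1 in at most three.

First let $k=6$, so that features correspond to nonzero binary words. Take a
star with center label 0 and leaves $b_1,\dots,b_{18}$, each of mass $1/8$.
Words of weight 8 have load 1, and words of weight 12 have load $3/2$. Let the
leaves win the words of weight 12 and the words in $Z$, and let the center win
the rest. All these extractors are optimal.

Exactly 32 features separate $b_j$ from 0. If the leaves win $v_j$ of them,
then the report at the $j$th contact point is at distance $v_j$ from the
codeword of 0 and at distance $32-v_j$ from the codeword of $b_j$. We have
$v_1=12+5=17$, so $G\circ F$ is broken at the center. For $j>1$, we have
$v_j\le12+3=15$, so $G\circ F$ is broken at leaf $j$. The risk is at least
$1+17/8=25/8$.

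For $k>6$, embed $\mathbb{F}_2^6$ in $\mathbb{F}_2^k$ and treat each feature
according to its restriction to this subspace. Features with zero restriction
have load 0, and the distances above are all multiplied by $2^{k-6}$. The same
examples are therefore broken.\qed

\end{document}
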